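\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb,geometry,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\zd}{\mathbb Z^d}
\newcommand{\ii}{{\rm i}}
\newcommand{\err}{\mathcal E}
\newcommand{\tO}{\widetilde{\mathcal O}}

\begin{document}
\title[Resampling of random Fourier features in high dimension]{Adaptive resampling of random Fourier features learns solutions of short range coercive equations with work polynomial in the dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive resampling trains a random Fourier feature network by alternating least squares, resampling by amplitude and a random walk. This work proves global convergence of the lattice version, with small steps and occasional restarts, from zero initial frequencies and with one finite set of bounded noisy data. The assumption is that the Fourier coefficients of the target satisfy a coercive linear equation of fixed range, which the algorithm does not know. The number of nodes is polynomial in the dimension $d$, and the numbers of iterations and data points are polylogarithmic in $d$. For diagonally dominant parametric equations the result holds for every data distribution, and for those of degree one with a fixed dominance margin it gives Barron's estimation rate up to logarithms. On the same class, features chosen in advance can need $2^{c\sqrt d}$ nodes where resampling needs polynomially many. For uniform data dominance is not needed, and the rate constant becomes asymptotically optimal. With a decreasing Tikhonov parameter, rational functions of fixed degree with denominators bounded away from zero on the data are learned at a slower algebraic rate.
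\end{abstract}

\maketitle
\tableofcontents

\section{Introduction to resampling in high dimension}\label{sec:intro}
A periodic function $f$ can be approximated by $K$ Fourier features, with frequencies sampled independently from a distribution $p$, with mean square error at most $C_p(\hat f)/K$, where
\begin{equation}\label{Cp}
C_p(w):=\sum_{n\in\zd}\frac{|w_n|^2}{p(n)}\qquad(0/0:=0)\,,
\end{equation}
see \cite{barron,rr}. The distribution $p_*=|\hat f|/\|\hat f\|_1$ gives the smallest rate constant $\|\hat f\|_1^2$, which can be independent of the dimension. Since $p_*$ is unknown, the adaptive methods in \cite{kkpss,kpst,huang} try to learn it from the least squares amplitudes.

Huang, Kammonen, Pandey, Sandberg, von Schwerin, Szepessy and Tempone \cite{huang} prove that one resampling step is asymptotically optimal, provided that $|\hat f|$ has a two-sided algebraic decay and the initial distribution already dominates a multiple of $p_*$. They motivate the full iteration, with random walk steps from zero frequencies, and leave its precise analysis open. In high dimension the iteration is the essential part, since the relevant frequencies must be located among exponentially many.

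The aim here is to give a condition on $f$ under which the iteration finds these frequencies with polynomial work. Some condition is needed. Parities have $\|\hat f\|_1=1$ and cannot be learned efficiently by statistical queries \cite{blum}. Our condition is that $\hat f$ satisfies a coercive equation which couples only nearby frequencies. The cost is then governed by the rate constants \eqref{Cp} of the \emph{coefficients of the equation}, and not by the rate constant of its solution. The proof has four ingredients:
\begin{enumerate}
\item up to a small error, one iteration decreases the loss by the square of the distance that the network moves;
\item when the loss stalls, frequencies that correlate strongly with the residual multiply exponentially, so the random walk cannot be proposing any;
\item the equation supplies a test function made of proposed frequencies, and this turns the local statement into a global error bound;
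\item all visited frequencies lie in a controlled set that does not depend on the data, so the same data can be used in every iteration.
\end{enumerate}

\subsection{Formulation of the random Fourier feature method}
Let $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$. Let $V$ be a separable complex Hilbert space with norm $|\cdot|$, and let $\langle\cdot,\cdot\rangle$ be the real part of its inner product. The main case is $V=\mathbb C$. The data $(x_j,y_j)\in\mathbb T^d\times V$, $j=1,\dots,J$, are independent copies of $(x,y)$ with
\[
x\sim\rho\,,\qquad |y|\le1\,,\qquad f(x):=\mathbb E[y\,|\,x]\,,
\]
where $\rho$ is any probability measure. The subscripts $\rho$ and $J$ denote $L^2$ norms and inner products with respect to $\rho$ and the empirical measure. For $c\in\ell^1(\zd;V)$ we write $\Phi c(x):=\sum_nc_ne^{\ii n\cdot x}$.

Given $\omega_1,\dots,\omega_K\in\zd$, the network $\beta(x)=\sum_k\hat\beta_ke^{\ii\omega_k\cdot x}$ is the minimizer in
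\begin{equation}\label{ls}
F:=\min_{\hat\beta\in V^K}\Big(\|y-\beta\|_J^2+\lambda\sum_{k=1}^K|\hat\beta_k|^2\Big)\,,\qquad\lambda=K\tau\,.
\end{equation}

\subsection{The amplitudes as correlations with the residual}
Define, for every $n\in\zd$,
\[
h(n):=\frac1{\tau J}\sum_{j=1}^J\big(y_j-\beta(x_j)\big)e^{-\ii n\cdot x_j}\,.
\]
The normal equations of \eqref{ls} read $\hat\beta_k=h(\omega_k)/K$, which contains the equal amplitude property of \cite{huang}. Let
\[
\bar\beta_n:=\sum_{\{k:\,\omega_k=n\}}\hat\beta_k\,,\qquad
Z:=\|\bar\beta\|_1=\frac1K\sum_k|h(\omega_k)|\,,\qquad
H^2:=\frac1K\sum_k|h(\omega_k)|^2\,,
\]
and $S:=1+Z$. Then $\beta=\Phi\bar\beta$, $Z\le H$ and
\begin{equation}\label{basic}
F=\|y-\beta\|_J^2+\tau H^2\le\|y\|_J^2\le1\,,\qquad
\langle y-\beta,\beta\rangle_J=\tau H^2\,,\qquad |h|\le1/\tau\,.
\end{equation}
The resampling distribution is $\bar p(n):=|\bar\beta_n|/Z$, with $\bar p:=\delta_0$ if $Z=0$. Its rate constant for $\beta$ is $C_{\bar p}(\bar\beta)=Z^2$.

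\subsection{The resampling iterations and the stopping rule}
The random walk increments have a distribution $\mu$ on $\zd$ with
\begin{equation}\label{mu}
\mu(0)\ge1-q\,,\qquad\sum_\xi|\xi|_\infty\,\mu(\xi)\le1\,.
\end{equation}
An example is a normal increment with small variance, rounded to the lattice.

\begin{algorithm}[ht]
\caption{Adaptive resampling on the lattice}\label{alg}
\begin{algorithmic}
\State {\bfseries Input:} data, parameters $\tau,q,\mu,T,\Delta$, initial frequencies (zero by default)
\State Solve \eqref{ls} and call this iterate the record
\Repeat
\State Independently for each $k$, let $\nu_k=0$ with probability $q$, else draw $\nu_k\sim\bar p$
\State $\omega_k\gets\nu_k+\xi_k$ with independent $\xi_k\sim\mu$
\State Solve \eqref{ls} and update $\bar p$
\State If $F\le F_{\rm record}-\Delta$, make the present iterate the record
\Until{$T$ consecutive iterations have produced no new record}
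\State {\bfseries Output:} the record
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} is the lattice algorithm of \cite{huang}, without amplitude cutoff and with a standard stopping rule. The restart probability $q$ plays the role of the small proportion of samples that \cite{huang} draws from the initial distribution. Given the present iterate, the next frequencies are independent with distribution
\[
p^+:=q\mu+(1-q)\,\bar p*\mu\ \ge\ (1-2q)\,\bar p\,.
\]

Throughout, $\varepsilon,\gamma\in(0,1]$ are accuracy parameters, $\eta\in(0,1/3]$ is a failure probability, $\tau\in[\varepsilon,1]$, and
\begin{equation}\label{par}
L:=\log\frac{K^2}\eta\,,\quad T:=\Big\lceil\frac{3L}\gamma\Big\rceil\,,\quad
\Delta:=\frac{\gamma^2\varepsilon^2}{64T}\,,\quad q:=\frac{\gamma^2\varepsilon}{(50T)^2}\,,\quad
N:=\Big\lfloor\frac1{q\varepsilon}\Big\rfloor\,.
\end{equation}
We always assume \eqref{mu} and
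\begin{equation}\label{K1}
K\ge\frac{128L}{q\varepsilon}\,,
\end{equation}
so that $K\ge128N$. The right hand side grows only polylogarithmically in $K$. The notation $\tO$ hides logarithmic factors.

\subsection{A model problem}\label{sec:model}
Let $f=b/a$, where $b$ is a constant and $a\ge\kappa>0$ is a trigonometric polynomial of degree one. Suppose that $f-\beta$ is orthogonal in $L^2(\rho)$ to the constants and to all frequencies within one step of those in $\beta$. The function $b-a\beta$ contains only such frequencies, and therefore
\[
0=\langle f-\beta,\,b-a\beta\rangle_\rho=\int a\,|f-\beta|^2\,{\rm d}\rho\,.
\]
Hence $\beta=f$. A nearest neighbor search cannot be trapped, whatever the data distribution is, although $f$ may contain interactions of every order.

Theorem \ref{thm:main} makes this quantitative. Suppose that $a=1-G$, that the Fourier coefficients of $G$ have absolute sum at most $1-\kappa$, and that $|b|\le\kappa$. Then for every $\rho$, Algorithm \ref{alg} with rounded normal increments achieves $\|f-\beta\|_\rho^2\le2\varepsilon$ with high probability, using
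\begin{equation}\label{model}
K=\tO\Big(\frac d{\kappa^8\varepsilon^2}\Big)\ \text{nodes},\quad
N=\tO\Big(\frac1{\kappa^4\varepsilon^2}\Big)\ \text{iterations},\quad
J=\tO\Big(\frac{\min(d,N)}{\kappa^2\varepsilon^2}\Big)\ \text{data}.
\end{equation}
By Theorem \ref{thm:lower}, features chosen in advance need $2^{c\sqrt d}$ nodes on this class for a fixed accuracy, when $\kappa$ is of order $1/d$.

\subsection{Paper structure and previous results}
Section \ref{sec:local} proves a local optimality property of the output, for arbitrary data. Section \ref{sec:data} treats the reuse of data. Section \ref{sec:main} proves the main result, Theorem \ref{thm:main}. Section \ref{sec:ex} verifies its assumption for parametric equations, rational functions and functions with connected spectrum, and Section \ref{sec:lower} gives the lower bounds.

Global convergence of particle methods with birth and death or with changing weights is studied in \cite{rotskoff,chizat,fsp}. These works treat general targets, and the available global rates deteriorate with the dimension. The exponent in \cite{fsp} is $1/(2d+4)$. Polynomial bounds are known for staircase and other hierarchical targets under specific data distributions \cite{abbe,zhu}. Barzilai \cite{barzilai} separates learned from fixed features for every distribution, using a two stage gradient method. His lower bound concerns classification error and is not implied by ours. Feldman \cite{feldman} showed that disjunctions can be learned under every distribution by mutations that decrease the quadratic loss, which is related to the example in Section \ref{sec:lower}.

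Adaptive solvers that know the equation use the fact that its residual is concentrated near the active indices \cite{cdd,gittelson,eigel,feischl}. Weare and Webber \cite{ww} obtain dimension independent bounds for a randomly sparsified Richardson iteration, under the same $\ell^1$ contraction condition as in Theorem \ref{thm:main}(i). Their method reads columns of the matrix, whereas Algorithm \ref{alg} sees only noisy function values. Adaptive least squares methods based on function values are described in \cite{cm}. We know of no earlier bound for such methods that has polynomial work and holds for arbitrary data distributions.

The proofs borrow several ideas. The link between reweighted least squares and $\ell^1$ minimization is classical \cite{ddfg}. Lemma \ref{lem:loc} follows the ``improve or localize'' principle of \cite{jin}. The lower bounds combine dimension counting \cite{barron,kms} with the pattern matrix method \cite{sherstov}.

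The results have limitations. They concern lattice frequencies, exact least squares solutions, and steps so small that most frequencies do not move in a given iteration. They do not cover the algorithms in $\mathbb R^d$ of \cite{huang}. The exponents and constants are not optimized.

\section{Finite number of nodes and local optimality}\label{sec:local}
In this section the data are fixed and arbitrary, with $\|y\|_J\le1$. A minimizer of $\|y-\Phi c\|_J^2+\tau\|c\|_1^2$ has $|h(n)|\le Z$ for all $n$. The output nearly satisfies this inequality at nearly all frequencies that it would propose.

\begin{theorem}\label{thm:local}
From any initial frequencies, Algorithm \ref{alg} stops after at most $N$ iterations. With probability at least $1-\eta/K$ its output satisfies
\begin{equation}\label{locopt}
p^+\big(\{n:\ |h(n)|>Z+\gamma S\}\big)\le\frac{200L}{\gamma^2K}\,.
\end{equation}
\end{theorem}

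We use the inequalities of Chernoff, Bernstein and McDiarmid \cite{blm}. In particular, if $Y_1,\dots,Y_m$ are independent and identically distributed in a Hilbert space, with $|Y_i|\le R$, then
\begin{equation}\label{hilbert}
\mathbb P\Big(\Big|\frac1m\sum_iY_i-\mathbb EY_1\Big|^2>\frac{6uR^2}m\Big)\le e^{-u}\,,\qquad u\ge1\,.
\end{equation}
Indeed, the norm has mean at most $R/\sqrt m$ and differences bounded by $2R/m$, and $(1+\sqrt{2u})^2\le6u$. The theorem rests on two lemmas.

\begin{lemma}[One iteration]\label{lem:one}
Let primes denote the next iterate. Given the present iterate, with probability at least $1-3e^{-L}$,
\begin{equation}\label{one}
F'+\tfrac12\|\beta'-\beta\|_J^2+\tau(Z'-Z)^2\le F+9q\tau S^2\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $Q$ be the objective in \eqref{ls} for the new frequencies. Take $v\in V^K$ with $\sum_k|v_k|=Z$, and let $\zeta:=\sum_kv_ke^{\ii\omega_k'\cdot x}$. Expansion around the minimizer and Cauchy's inequality give
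\begin{equation}\label{pyth}
\begin{split}
Q(v)&=F'+\|\zeta-\beta'\|_J^2+K\tau\sum_k|v_k-\hat\beta'_k|^2\\
&\ge F'+\tfrac12\|\beta'-\beta\|_J^2-\|\zeta-\beta\|_J^2+\tau(Z'-Z)^2\,.
\end{split}
\end{equation}
If $Z=0$, the choice $v=0$ proves \eqref{one}. Assume $Z>0$.

Let $I$ be the set of indices with no restart and $\xi_k=0$, and let $K_0:=|I|$. Each index is outside $I$ with probability at most $2q$. Except with probability $e^{-2qK/3}\le e^{-L}$ we therefore have $K_0\ge(1-4q)K$, and then by \eqref{K1}
\begin{equation}\label{K0}
K/K_0\le1+8q\,,\qquad L/K_0\le q\tau/64\,.
\end{equation}
Condition on such a set $I$. The frequencies $\omega'_k$, $k\in I$, are independent with distribution $\bar p$. Choose
\[
v_k:=\frac Z{K_0}\,\frac{h(\omega_k')}{|h(\omega_k')|}\quad\text{for }k\in I\,,\qquad v_k:=0\quad\text{otherwise}\,.
\]
Then $\mathbb E\zeta=\beta$. By \eqref{hilbert} and \eqref{K0}, except with probability $e^{-L}$,
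\begin{equation}\label{quad}
\|\zeta-\beta\|_J^2\le q\tau Z^2/10\,.
\end{equation}

Let $X_k:=Z|h(\omega'_k)|\in[0,Z/\tau]$. By \eqref{basic},
\[
\langle y-\beta,\zeta-\beta\rangle_J=\tau\Big(\frac1{K_0}\sum_{k\in I}X_k-H^2\Big)\,.
\]
Here $\mathbb EX_k=H^2$ and
\[
{\rm Var}\,X_k\le\mathbb E(X_k-Z^2)^2=\frac ZK\sum_{l=1}^K|h(\omega_l)|\big(|h(\omega_l)|-Z\big)^2\le\frac Z\tau(H^2-Z^2)\,.
\]
Put $a:=LZ/(K_0\tau)\le qZ/64$. Bernstein's inequality gives, except with probability $e^{-L}$,
\[
H^2-\frac1{K_0}\sum_{k\in I}X_k\le\sqrt{2a(H^2-Z^2)}+a\le\tfrac12(H^2-Z^2)+2a\,.
\]
Consequently
\[
\begin{split}
Q(v)&=\|y-\beta\|_J^2-2\langle y-\beta,\zeta-\beta\rangle_J+\|\zeta-\beta\|_J^2+\tau Z^2K/K_0\\
&\le F+q\tau Z/16+\|\zeta-\beta\|_J^2+8q\tau Z^2\,.
\end{split}
\]
Together with \eqref{pyth} and \eqref{quad} this proves \eqref{one}.
\end{proof}

\begin{lemma}[Localization]\label{lem:loc}
Let subscripts denote iteration numbers. Suppose that \eqref{one} holds in the $T$ iterations following iterate $t$, and that $F_u>F_t-\Delta$ for $t<u\le t+T$. Then for these $u$ and all $n\in\zd$,
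\[
|h_u(n)-h_t(n)|\le\gamma S_t/4\,,\qquad|Z_u-Z_t|\le\gamma S_t/4\,.
\]
\end{lemma}

\begin{proof}
By induction on $u$ we may assume $S_i\le2S_t$ for $t\le i<u$. Summation of \eqref{one}, with \eqref{par} and $\varepsilon\le\tau$, yields
\[
\sum_{i=t}^{u-1}\Big(\tfrac12\|\beta_{i+1}-\beta_i\|_J^2+\tau(Z_{i+1}-Z_i)^2\Big)\le\Delta+36Tq\tau S_t^2\le\frac{\gamma^2\tau^2S_t^2}{32T}\,.
\]
Cauchy's inequality gives $\|\beta_u-\beta_t\|_J\le\gamma\tau S_t/4$ and $|Z_u-Z_t|\le\gamma S_t/4$. In particular $S_u\le2S_t$. Finally, $|h_u(n)-h_t(n)|\le\|\beta_u-\beta_t\|_J/\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
Since $0\le F\le1$, the record is replaced at most $1/\Delta$ times. The number of iterations is thus at most $T(1/\Delta+1)\le2T/\Delta\le N$.

Before each iteration, let $U$ be the set $\{n:|h(n)|>Z+\gamma S\}$ of the current record. It is determined by the past. Given iterate $u$, the number of new frequencies in $U$ is binomial with mean $m_u:=Kp_u^+(U)$. If $m_u\ge200L/\gamma^2$, this number is at least $(1-\gamma/10)m_u$, except with probability $e^{-\gamma^2m_u/200}\le e^{-L}$. This implication and \eqref{one} therefore hold in all iterations, except with probability $4Ne^{-L}\le\eta/K$.

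Assume that they hold, let $t$ be the final record, and suppose that $m_t>200L/\gamma^2$. Lemma \ref{lem:loc} applies. For $n\in U$ and $t<u\le t+T$ it gives
\[
|h_u(n)|\ge Z_u+\gamma S_t/2\ge(1+2\gamma/5)Z_u\,,
\]
since $Z_u\le5S_t/4$. Each node with frequency in $U$ thus has resampling weight at least $(1+2\gamma/5)/K$. By induction, for $t\le u<t+T$,
\[
m_{u+1}\ge(1-2q)(1+2\gamma/5)(1-\gamma/10)\,m_u\ge(1+\gamma/5)\,m_u\ge e^{\gamma/6}m_u\,.
\]
Hence $m_{t+T}\ge e^{L/2}m_t>K$, which is impossible.
\end{proof}

\section{Finite amount of data used in every iteration}\label{sec:data}
After one resampling step the frequencies depend on the data, so estimates for independent frequencies, such as those in \cite[Section 9]{huang}, no longer apply. Define
\[
\err:=\|f-\beta\|_\rho\,,\qquad g(n):=\frac1\tau\int(f-\beta)e^{-\ii n\cdot x}\,{\rm d}\rho\,,\qquad F_\flat:=\|y\|_J^2-\|f\|_\rho^2\,.
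\]

\begin{lemma}[Reuse of data]\label{lem:data}
Let $d_*:=\min(d,N)$ and
\begin{equation}\label{J}
J\ge\frac{18L\,d_*}{\gamma^2\varepsilon^2}\,.
\end{equation}
With probability at least $1-\eta/2$ there is a set $W\subset\zd$ with the following property. Every iterate produced during $N$ iterations from zero frequencies, with any values $\tau\in[\varepsilon,1]$ and any returns to earlier iterates, has no frequency in $W$ and satisfies
\begin{gather}
p^+(W)\le1/K\,,\qquad|h(n)-g(n)|\le\gamma S\quad\text{for }n\notin W\,,\label{hg}\\
|F-F_\flat-\err^2-\tau H^2|\le\gamma\tau S^2\,.\label{FF}
\end{gather}
\end{lemma}

\begin{proof}
Draw the $KN$ increments in advance. Let $\Omega$ be the set of all sums that contain at most one increment from each iteration, including the empty sum. This set contains every visited frequency and is independent of the data.

Always $|\Omega|\le(K+1)^N\le e^{NL}$. By \eqref{mu} and Markov's inequality, the maximum norms of the increments sum to at most $4KN/\eta$, except with probability $\eta/4$. In that case also $|\Omega|\le(1+8KN/\eta)^d\le e^{dL}$. Condition on increments with $|\Omega|\le e^{d_*L}$.

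Let $A(n)$ and $\Gamma(n)$ be the empirical mean minus the expectation of $ye^{-\ii n\cdot x}$ and $e^{-\ii n\cdot x}$, respectively. Define
\[
W:=\Big\{n:\ |A(n)|>\gamma\varepsilon\ \text{ or }\ \max_{m\in\Omega}|\Gamma(n-m)|>\gamma\varepsilon\Big\}\,.
\]
By \eqref{hilbert} with $u=3d_*L$, each $n$ belongs to $W$ with probability at most $2|\Omega|e^{-u}$. Thus
\[
\mathbb E\sum_{m\in\Omega}\mu(W-m)\le2|\Omega|^2e^{-u}\le2\eta/K^2\,,
\]
and the sum is at most $1/K$, except with probability $2\eta/K\le\eta/4$.

On this event $p^+(W)\le1/K$, because $p^+$ is a mixture of translates of $\mu$ by points of $\Omega$. Also $\Omega\cap W=\emptyset$, because $\mu(0)>1/K$. The remaining estimates follow from $\varepsilon\le\tau$ and the identities
\begin{align*}
\tau\big(h(n)-g(n)\big)&=A(n)-\sum_m\Gamma(n-m)\bar\beta_m\,,\\
F-F_\flat-\err^2-\tau H^2&=-2\sum_n\langle A(n),\bar\beta_n\rangle+\sum_{n,m}\langle\Gamma(n-m)\bar\beta_m,\bar\beta_n\rangle\,.\qedhere
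\end{align*}
\end{proof}

\section{The generalization error for the resampling iterations}\label{sec:main}

\subsection{The assumption on \texorpdfstring{$f$}{f}}
The assumption expresses coercivity of an equation $\hat f=b+G\hat f$, and it allows a model error $\sigma$.

\begin{assumption}[Coercive equation]\label{ass}
There are $\kappa\in(0,1]$, $\sigma\ge0$, a sequence $b\in\ell^1(\zd;V)$ and a matrix $G=(G_{nm})_{n,m\in\zd}$ of operators on $V$, with
\[
\|b\|_1\le1\,,\qquad\theta:=\sup_m\sum_n\|G_{nm}\|\le2\,,
\]
such that every finitely supported $c$ satisfies
\begin{equation}\label{coer}
\big\langle f-\Phi c,\ \Phi(b+Gc-c)\big\rangle_\rho\ge\kappa\big(\|f-\Phi c\|_\rho^2-\sigma^2\big)\,.
\end{equation}
\end{assumption}

The equation is \emph{diagonally dominant} if $\theta\le1-\kappa$. It has \emph{range} $s$ if $b_\xi=0$ and $G_{m+\xi,m}=0$ whenever $|\xi|_1>s$. Its rate constant with respect to the random walk is
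\[
M:=\frac{C_\mu(b)}q+2\sup_m\sum_\xi\frac{\|G_{m+\xi,m}\|^2}{\mu(\xi)}\,.
\]

\subsection{The main result}
When $1/\varepsilon$ is a power of two, \emph{continuation} means that Algorithm \ref{alg} is run successively with $\tau=1,\frac12,\frac14,\dots,\varepsilon$. Each run starts from the output frequencies of the previous one, and the parameters \eqref{par} are kept fixed.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, let $\alpha\in(0,1]$ and $\gamma\le\kappa\alpha^2/24$. Assume \eqref{mu}, \eqref{par}, \eqref{K1}, \eqref{J} and
\begin{equation}\label{K2}
K\ge\frac{201LM}{\gamma^4\varepsilon}\,.
\end{equation}
Start from zero frequencies. In each of the following cases at most $N$ iterations are made, and the stated bounds hold with probability at least $1-\eta$.
\begin{itemize}
\item[(i)] Let $\rho$ be arbitrary, the equation diagonally dominant, $B:=\|b\|_1/\kappa$ and $\tau=\varepsilon$. Then
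\[
\|f-\beta\|_\rho^2\le2\sigma^2+(1+B^2)\,\varepsilon\,.
\]
If $\sigma=0$, then also $Z\le B+\alpha(1+B)$.
\item[(ii)] Let $\rho$ be uniform, $B:=\|\hat f\|_1<\infty$ and $\tau=\varepsilon$. Then
\[
\|f-\beta\|_\rho^2\le2\sigma^2+4(1+B)^2\,\varepsilon/\kappa\,,\qquad Z\le B+\alpha(1+B)\,.
\]
\item[(iii)] Let $\rho$ be arbitrary and use continuation. Then
\[
\|f-\beta\|_\rho^2\le2\sigma^2+2\varepsilon^{\kappa/10}\,.
\]
\end{itemize}
\end{theorem}

The algorithm uses neither $b$ nor $G$. Its parameters require only a lower bound for $\kappa$ and an upper bound for $M$.

\begin{remark}[The work]\label{rem:work}{\rm
Let the equation have a fixed range $s\ge1$, and let $\mu_*:=\min_{|\xi|_1\le s}\mu(\xi)$. Then $M\le(q^{-1}+8)/\mu_*$. If $b$ is supported at the origin, then $M\le2/q+8/\mu_*$.

For $\varepsilon\le1/s$, let the increment be uniform on $\{|\xi|_1\le s\}$ with probability $q$, and zero otherwise. Then \eqref{mu} holds and $\mu_*\ge q(2d+1)^{-s}$. The theorem applies with
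\[
K=\tO\big(d^s\gamma^{-12}\varepsilon^{-3}\big)\,,\qquad N=\tO\big(\gamma^{-4}\varepsilon^{-2}\big)\,,\qquad J=\tO\big(\min(d,N)\gamma^{-2}\varepsilon^{-2}\big)\,.
\]
Each iteration solves one least squares problem of size $J\times K$.

For $s=1$ one can use the rounded normal increments of \cite{huang}, with the variance that gives $\mu(0)=1-q$. A coordinate is then nonzero with a probability $\varrho$ such that $q\le d\varrho\le2q$. Log-concavity of the normal tail shows that its modulus is at least $j$ with probability at most $\varrho^{2j-1}$. This gives \eqref{mu} and $\mu_*\ge q/(4d)$, and case (i) with $\gamma=\kappa/24$ yields \eqref{model}.

For fixed $\kappa$ and $B$, and $\sigma=0$, the error in cases (i) and (ii) is $\tO(\sqrt{d/J})$. Up to logarithms this is the rate that Barron \cite{barron2} proved for the global minimizer of a non-convex problem. In \eqref{model} it is attained with $K=\tO(J)$ and $\lambda=\tO(K\sqrt{d/J})$.}
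\end{remark}

\begin{remark}[The rate constant]{\rm
Draw any number $K'$ of independent frequencies $\nu_k$ from the output distribution $\bar p$. The network with amplitudes $Z\bar\beta_{\nu_k}/(K'|\bar\beta_{\nu_k}|)$ has mean $\beta$. Its expected generalization error is therefore at most $\err^2+Z^2/K'$. In case (ii) the bound for the constant $Z^2$ tends to the optimal value $\|\hat f\|_1^2$ as $\alpha\to0$.

In that case the distribution itself also converges, when $f\ne0$. With $e:=\hat f-\bar\beta$ we have $|e_n|\le\err$ and $|\bar\beta_n|\ge|e_n|+|\hat f_n|-2\min(|e_n|,|\hat f_n|)$. Hence
\[
\|\bar p-p_*\|_1\le\frac{2\|e\|_1}B\le\frac2B\Big(\alpha(1+B)+2\sum_n\min(|\hat f_n|,\err)\Big)\,,
\]
which tends to zero with $\alpha$ and $\err$.}
\end{remark}

There are at most $2/\varepsilon\le K/2$ runs in the continuation. With probability at least $1-\eta$, the conclusion of Lemma \ref{lem:data} thus holds together with \eqref{locopt} for the output of every run. We work on this event. For an output, let $U$ be the union of $W$ and the set in \eqref{locopt}. Then \eqref{hg} gives
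\begin{gather}
p^+(U)\le\frac{201L}{\gamma^2K}\,,\qquad|g(n)|\le Z+2\gamma S\quad\text{for }n\notin U\,,\label{popU}\\
\langle f-\beta,\beta\rangle_\rho=\tau\sum_n\langle g(n),\bar\beta_n\rangle\ge\tau(H^2-\gamma SZ)\ge\tau(Z^2-\gamma SZ)\,.\label{popB}
\end{gather}
The step from local to global is the following lemma.

\begin{lemma}[Testing with the equation]\label{lem:test}
The output of every run satisfies
\begin{equation}\label{key}
\frac\kappa2\,\err^2\le\kappa\sigma^2+\tau\big(\|b\|_1Z+(\theta-1)Z^2+6\gamma S^2\big)\,.
\end{equation}
In particular,
\begin{equation}\label{apost}
\err^2\le2\sigma^2+\frac{5\tau S^2}{2\kappa}\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $w:=b+G\bar\beta$, so that $\|w\|_1\le\|b\|_1+\theta Z$. By Cauchy's inequality,
\[
|(G\bar\beta)_n|^2\le Z^2\,(\bar p*\mu)(n)\sum_m\frac{\|G_{nm}\|^2\,\bar p(m)}{\mu(n-m)}\,.
\]
A second application gives
\[
C_{p^+}(w)\le\sum_n\Big(\frac{|b_n|^2}{q\mu(n)}+\frac{|(G\bar\beta)_n|^2}{(1-q)(\bar p*\mu)(n)}\Big)\le MS^2\,.
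\]
Therefore \eqref{popU} and \eqref{K2} imply
\[
\sum_{n\in U}|w_n|\le\big(p^+(U)\,C_{p^+}(w)\big)^{1/2}\le\gamma\sqrt\tau\,S\,.
\]
Use \eqref{popU} outside $U$ and the bound $\tau|g(n)|\le\err$ on $U$ to obtain
\[
\langle f-\beta,\Phi w\rangle_\rho=\tau\sum_n\langle g(n),w_n\rangle\le\tau(Z+2\gamma S)(\|b\|_1+\theta Z)+\gamma\sqrt\tau\,S\err\,.
\]
Subtract \eqref{popB} and apply \eqref{coer} with $c=\bar\beta$. This yields
\[
\kappa(\err^2-\sigma^2)\le\tau\big(\|b\|_1Z+(\theta-1)Z^2+5\gamma S^2\big)+\gamma\sqrt\tau\,S\err\,.
\]
The last term is at most $\kappa\err^2/2+\gamma\tau S^2$, since $\gamma\le\kappa$. This proves \eqref{key}. Then \eqref{apost} follows from $Z+Z^2\le S^2$ and $6\gamma\le1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In cases (i) and (ii), Theorem \ref{thm:local} bounds the number of iterations.

{\it Case (i).} Division of \eqref{key} by $\kappa\tau$ gives
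\begin{equation}\label{dom}
\frac{\err^2-2\sigma^2}{2\tau}\le BZ-Z^2+\frac{\alpha^2S^2}4\le BZ-\frac{Z^2}2+\frac12\le\frac{1+B^2}2\,,
\end{equation}
which is the error bound. If $\sigma=0$, the left hand side is nonnegative. The third expression then gives $Z\le2B+1$, that is $S\le2(1+B)$. The second expression gives $Z(Z-B)\le\alpha^2(1+B)^2$, and hence $Z\le B+\alpha(1+B)$.

{\it Case (ii).} Now $\tau g(n)=\hat f_n-\bar\beta_n$. For $n\notin U$, \eqref{popU} implies
\[
\langle\hat f_n-\bar\beta_n,\bar\beta_n\rangle\le\langle\hat f_n-\bar\beta_n,\hat f_n\rangle\le\tau(Z+2\gamma S)|\hat f_n|\,.
\]
For $n\in U$ the left hand side is at most $|\bar\beta_n|$, because $|\hat f_n|\le1$. By \eqref{popU}, \eqref{K1} and \eqref{par},
\[
\sum_{n\in U}|\bar\beta_n|\le2Zp^+(U)\le4Zq\varepsilon/\gamma^2\le\gamma\tau Z\,.
\]
Sum over $n$ and compare with \eqref{popB} to obtain $Z(Z-B)\le2\gamma S(B+Z)$. If $Z>B$, this implies $Z-B\le4\gamma S$. Since $\gamma\le1/24$, we conclude in all cases that $Z\le B+5\gamma(1+B)$. Thus $Z\le B+\alpha(1+B)$ and $S^2\le\frac32(1+B)^2$, and \eqref{apost} gives the error bound.

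{\it Case (iii).} Halving $\tau$ does not increase $F$. The record is therefore replaced at most $1/\Delta$ times in all runs together. Each of the at most $2/\varepsilon\le1/\Delta$ runs ends with $T$ further iterations, so the total number is at most $2T/\Delta\le N$.

For the output of a run define $\Psi:=F-F_\flat+\tau-2\sigma^2$. By \eqref{FF}, \eqref{apost} and $S^2\le2(1+H^2)$,
\[
\err^2-2\sigma^2\le\Psi\le\err^2-2\sigma^2+2\tau(1+H^2)\le\frac{7\tau}\kappa(1+H^2)\,.
\]
If $\tau$ is halved and the amplitudes are kept, the objective decreases by $\tau H^2/2$. The output of the next run has no larger loss. Its value $\Psi'$ thus satisfies
\[
\Psi'\le\Psi-\frac\tau2(1+H^2)\le\Big(1-\frac\kappa{14}\Big)\Psi\,.
\]
After the first run $\Psi\le\|f\|_\rho^2+1\le2$. After $\log_2(1/\varepsilon)$ halvings $\Psi\le2\varepsilon^{\kappa/10}$, because $14\log2<10$.
\end{proof}

\section{Functions that satisfy the assumption}\label{sec:ex}

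\subsection{Parametric equations and arbitrary data}
Let $b(x)=\sum_nb_ne^{\ii n\cdot x}$ and $G(x)=\sum_nG_ne^{\ii n\cdot x}$, with $\|b\|_1\le1$ and $\sum_n\|G_n\|\le2$. Suppose that, for $\rho$-almost every $x$,
\begin{equation}\label{param}
f(x)=b(x)+G(x)f(x)\,,\qquad\langle v,v-G(x)v\rangle\ge\kappa|v|^2\quad\text{for }v\in V\,.
\end{equation}
With $G_{nm}:=G_{n-m}$ we have
\[
\Phi(b+Gc-c)=\big(I-G(x)\big)(f-\Phi c)\,,
\]
so Assumption \ref{ass} holds with $\sigma=0$. The range is the larger of the degrees of $b$ and $G$. If $\sum_n\|G_n\|\le1-\kappa$, the inequality in \eqref{param} holds for all $x$. Theorem \ref{thm:main}(i) then applies with the same constants \emph{for every} $\rho$.

The equation need not hold exactly. Suppose that $f_0$ satisfies \eqref{param} and that $\|f-f_0\|_\rho\le\varsigma$. With $r:=\|f-\Phi c\|_\rho$, the left hand side of \eqref{coer} is at least
\[
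\kappa r^2-3\varsigma r\ge\frac\kappa2\Big(r^2-\frac{9\varsigma^2}{\kappa^2}\Big)\,.
\]
The assumption then holds with $\kappa/2$ and $\sigma=3\varsigma/\kappa$.

{\it Diffusion with $d$ random parameters.} On a bounded domain, let $f(x)\in V=H_0^1$ solve
\[
-\nabla_z\cdot\Big(\big(a_0(z)+\sum_{j=1}^d\psi_j(z)\cos x_j\big)\nabla_zf\Big)=\phi(z)\,,\qquad\sum_j\|\psi_j/a_0\|_\infty\le1-\kappa\,,
\]
where $a_0$ is bounded above and below by positive constants. Give $V$ the energy norm of $a_0$. Then \eqref{param} holds with range one. Here $b$ is the solution for the coefficient $a_0$, and $G_{\pm e_j}$ is the operator of the form $-\frac12\int\psi_j\nabla u\cdot\nabla\bar v$. If $\phi$ is scaled so that $|b|\le\kappa$, the bounds \eqref{model} apply. They require no ordering of the parameters, no independence between them and no knowledge of the $\psi_j$.

{\it Rational functions.} Let $f=P/Q$, where $P$ and $Q$ are scalar trigonometric polynomials of degree at most $s$, with $\|\hat P\|_1,\|\hat Q\|_1\le1$. Assume that $|Q|^2\ge\kappa$ holds $\rho$-almost everywhere. Then \eqref{param} holds with $b=P\bar Q$ and $G=1-|Q|^2$, of range $2s$. Theorem \ref{thm:main}(iii) applies, even if $f$ has poles away from the data. The power of $d$ in the work does not depend on the accuracy.

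\subsection{Connected spectra and uniform data}
Let $\rho$ be uniform and $V=\mathbb C$. An equation can then be constructed from $f$ itself. Let $\Lambda\ni0$ be a finite set on which $\hat f\ne0$. Suppose that $\Lambda$ has a spanning tree of nearest neighbor edges, rooted at the origin, such that
\[
|\hat f_n|\le R\,|\hat f_m|\quad\text{whenever $m$ lies on the path from $0$ to $n$}\,.
\]
We claim that Assumption \ref{ass} holds with range one and
\begin{equation}\label{tree}
\kappa=\frac1{6dR^2|\Lambda|^2}\,,\qquad\sigma^2=\sum_{n\notin\Lambda}|\hat f_n|^2\,.
\end{equation}

Let $n'$ be the parent of $n$, and define $D$ on $\mathbb C^\Lambda$ by
\[
(De)_0:=e_0\,,\qquad(De)_n:=\min(|\hat f_n|,|\hat f_{n'}|)\Big(\frac{e_n}{\hat f_n}-\frac{e_{n'}}{\hat f_{n'}}\Big)\,.
\]
The entries of $D$ have modulus at most one. There are at most two nonzero entries in a row and $2d+1$ in a column. Thus $D^*D$ has range one and absolute column sums at most $6d$. Moreover $D^*D\hat f=\hat f_0\delta_0$. Telescoping along the path to $n$ gives $|e_n|\le R\|De\|_1$, and hence $\sum_{n\in\Lambda}|e_n|^2\le R^2|\Lambda|^2\|De\|_2^2$.

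Let $b:=\hat f_0\delta_0/(6d)$. Let $I-G$ equal $D^*D/(6d)$ on $\Lambda$ and $2\kappa I$ on its complement. With $e:=\hat f-c$, Parseval's identity shows that the left hand side of \eqref{coer} equals
\[
\frac{\|De\|_2^2}{6d}+2\kappa\sum_{n\notin\Lambda}\langle e_n,e_n-\hat f_n\rangle\ge\kappa\sum_{n\in\Lambda}|e_n|^2+\kappa\sum_{n\notin\Lambda}\big(|e_n|^2-|\hat f_n|^2\big)\,,
\]
which proves \eqref{tree}.

By Theorem \ref{thm:main}(ii), the iteration reaches twice the truncation error of $\Lambda$, up to any tolerance. The work is polynomial in $d$, $|\Lambda|$, $R$, $\|\hat f\|_1$ and the inverse tolerance. For example, suppose that $a_n\le|\hat f_n|\le Ra_n$ for a positive summable sequence $a$ that is nonincreasing in each $|n_j|$. Then every nonempty superlevel set of $a$ is an admissible $\Lambda$. This includes the decay class in \cite[Section 4]{huang}, when $\hat f_0\ne0$, and its anisotropic versions.

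\section{The generalization error for features that do not adapt}\label{sec:lower}
Let $X$ be a random linear space of functions on $\mathbb T^d$, of dimension at most $K$, whose law does not depend on the target. This covers random features with any activation function. It also covers resampling from a fixed initial distribution without a random walk, with $K$ the total number of draws from that distribution.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for $d\ge2$ and every such $X$. In both statements $f$ belongs to the class in Section \ref{sec:model}, with $b=\kappa$.
\begin{itemize}
\item[(i)] There are $f$ with $\kappa\ge1/(2d)$ and a distribution $\rho$ such that
\[
\mathbb P\Big(\min_{\beta\in X}\|f-\beta\|_\rho^2\le\frac1{288}\Big)\le169\,K\,2^{-c\sqrt d}\,.
\]
\item[(ii)] Let $\rho$ be uniform, $1\le k\le d$ and $\varepsilon_k:=30^{-k}/16$. There is $f$ with $\kappa=1/2$ such that
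\[
\mathbb P\Big(\min_{\beta\in X}\|f-\beta\|_\rho^2\le\varepsilon_k\Big)\le\frac K{\varepsilon_k\binom dk}\,.
\]
\end{itemize}
\end{theorem}

By \eqref{model}, resampling with a random walk needs polynomially many nodes in (i). In (ii) it needs $\tO(d/\varepsilon_k^2)$ nodes. Features that are adapted only to $\rho$ need of the order $d^k$, for each fixed $k$.

\begin{proof}
We choose the target at random and bound the probability for a fixed space $X$. Averaging over $X$ then gives a target with the stated property. Let $P_X$ denote orthogonal projection onto $X$.

{\it Part (i).} Let $k:=\lfloor d/2\rfloor$ and $\kappa:=1/(4k)$. Choose independent uniform signs $z_i$ and indices $j_i\in\{2i-1,2i\}$, for $i=1,\dots,k$. Let
\[
t_i(x):=z_i\cos x_{j_i}\,,\qquad f:=\frac\kappa{1-(1-\kappa)k^{-1}\sum_it_i}\,.
\]
Let $\nu$ be uniform on $\{0,\pi\}^d$. On this set $t\in\{\pm1\}^k$. We have $f=1$ if all $t_i=1$, and $0<f\le1/7$ otherwise.

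Nisan and Szegedy \cite{ns} proved that, for an absolute $c_0>0$, no real polynomial of degree less than $c_0\sqrt k$ approximates the indicator of $(1,\dots,1)$ within $1/3$ on $\{\pm1\}^k$. By linear programming duality there is a real function
\[
\psi=\sum_{|I|\ge c_0\sqrt k}\psi_I\prod_{i\in I}t_i\,,\qquad\int|\psi|\,{\rm d}\nu=1\,,\qquad\int\psi f\,{\rm d}\nu\ge\frac13-\frac17\ge\frac16\,.
\]
Its coefficients satisfy $|\psi_I|\le1$ and do not depend on $(z,j)$. Let $\rho:=\frac12(1+|\psi|)\nu$.

Suppose that $\beta\in X$ has $\|f-\beta\|_\rho^2\le1/288$. Then $\|f-\beta\|_\nu$ and $\int|\psi||f-\beta|\,{\rm d}\nu$ are both at most $1/12$. Hence $\|\beta\|_\nu\le13/12$ and $|\int\psi\beta\,{\rm d}\nu|\ge1/12$. With the projection taken in $L^2(\nu)$, this implies $\|P_X\psi\|_\nu\ge1/13$.

Let $u$ be a unit vector in $L^2(\nu)$. Average first over the signs and then over the indices to obtain
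\[
\mathbb E\Big|\int\psi u\,{\rm d}\nu\Big|^2=\sum_{|I|\ge c_0\sqrt k}\psi_I^2\,2^{-|I|}\sum_{(j_i)_{i\in I}}\Big|\int u\prod_{i\in I}\cos x_{j_i}\,{\rm d}\nu\Big|^2\le2^{-c_0\sqrt k}\,,
\]
by Bessel's inequality. Summation over an orthonormal basis of $X$ gives $\mathbb E\|P_X\psi\|_\nu^2\le K2^{-c_0\sqrt k}$, and Markov's inequality proves (i).

{\it Part (ii).} Choose a uniform $k$-element set $I\subset\{1,\dots,d\}$, and let
\[
f:=\frac{1/2}{1-(2k)^{-1}\sum_{j\in I}e^{\ii x_j}}\,,\qquad\chi_I:=\prod_{j\in I}e^{\ii x_j}\,.
\]
The Fourier coefficient of $f$ at $\chi_I$ is $\frac12k!\,(2k)^{-k}\ge\frac12(2e)^{-k}\ge2\sqrt{\varepsilon_k}$. If $\|f-P_Xf\|_\rho^2\le\varepsilon_k$, the coefficient of $P_Xf$ at $\chi_I$ has modulus at least $\sqrt{\varepsilon_k}$. Since $\|f\|_\rho\le1$, it follows that $\|P_X\chi_I\|_\rho^2\ge\varepsilon_k$. The functions $\chi_I$ are orthonormal, so $\sum_I\|P_X\chi_I\|_\rho^2\le K$. This can therefore happen for at most $K/\varepsilon_k$ sets $I$.
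\end{proof}

\end{document}
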